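# Below the Misspecification Floor: Agnostic Policy Learning in Approximately Low-Rank MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

When the transitions of an MDP are only $\eta$-close to a linear or low-rank model, known sample-efficient guarantees stop at an error of order $\eta\cdot\mathrm{poly}(d,H)$, however much data is collected. Methods that use no model avoid this floor but need exponentially many episodes. We show that the floor can be removed at polynomial cost. Suppose some feature map in a finite class $\Phi$ approximates every transition distribution to within $\eta$ in $\ell_1$. For any fixed $\eta<1$ and number of actions $A$, we find a policy within $\epsilon$ of the best member of an arbitrary finite class $\Pi$ using $\mathrm{poly}(d,H)\log(|\Pi||\Phi|)\,\epsilon^{-2-2\alpha}$ episodes, up to logarithmic factors, where $\alpha=\log A/\log(1/\eta)$. Rewards are arbitrary, and no value function class, reachability condition or simulator is needed. The threshold $\eta<1$ is exact, and no algorithm has an exponent below $2+\alpha$. A variant of our algorithm attains $2+(1+o(1))\alpha$ as $A\to\infty$ and $\eta\to0$.

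## 1 Introduction

Linear and low-rank MDPs are the standard models of reinforcement learning (RL) with large state spaces. They posit that the next-state distribution is linear in a $d$-dimensional feature of the state and action. No real system satisfies this exactly, so it matters what happens when the model is wrong.

The usual answer is an error floor. If each transition distribution is misspecified by $\eta$, the guarantee of Jin et al. (2020) stops improving at a suboptimality of order $\eta dH^2$, where $H$ is the horizon. Later work reduced the multiplier but kept the floor. Once $\eta$ exceeds about $1/H$, these guarantees say nothing.

Agnostic policy learning has no floor. It fixes a class $\Pi$ and competes with its best member. Importance sampling achieves this in every MDP, at a cost of order $A^H$ episodes (Kearns et al., 1999). Even in an exactly low-rank MDP the cost is exponential if nothing is known about the features (Sekhari et al., 2021). This leaves the intermediate case unresolved: *do inaccurate features suffice to learn an accurate policy from polynomially many episodes?*

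We show that they do, whenever the $\ell_1$ error is below the trivial value $\eta=1$. The reason is that the part of the dynamics missed by the features has a short memory. Its influence shrinks by a factor $\eta$ at each step. It can therefore be measured by importance sampling over windows of logarithmic length, while the features carry information between windows.

Formally, we give an algorithm whose sample complexity is polynomial in $d$, $H$, $1/\epsilon$ and $\log(|\Pi||\Phi|)$ for every fixed $A$ and $\eta<1$. It is also polynomial in $A$ when $\eta\le1/A$. To our knowledge, no such guarantee was known for any fixed $\eta>0$. Together with a lower bound, this shows that the optimal exponent of $1/\epsilon$ lies between $2+\alpha$ and $2+2\alpha$. As a consequence, policy learning in MDPs with Lipschitz transitions is possible at a nearly parametric rate in any fixed dimension, with polynomial dependence on the horizon. Our results are statistical, and the algorithms are not computationally efficient.

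## 2 Related Work

**Misspecification in RL.** Guarantees with an additive misspecification term appear in Jin et al. (2020), Zanette et al. (2020) and Vial et al. (2022), and for regularized objectives in Hong et al. (2026). Zhang et al. (2024) remove this term when the misspecification is small relative to a minimum action gap. These results compete with the unrestricted optimum and take no policy class as input. The lower bounds of Du et al. (2020) concern errors in value functions or in single transition probabilities, and those of Lattimore et al. (2020) need very many actions. Neither applies to $\ell_1$ error with few actions. For exactly low-rank MDPs with unknown features, see Agarwal et al. (2020) and Modi et al. (2024).

**Agnostic Policy Learning.** Jia et al. (2023) study which policy classes are learnable over all MDPs. For time-homogeneous MDPs of rank $d$, Sekhari et al. (2021) obtain sample complexity $\widetilde O(H^{4d}A^{3d}\log|\Pi|/\epsilon^2)$ and show that exponential dependence on $d$ is necessary. Krishnamurthy et al. (2025) and Li (2026) prove exponential lower bounds even with resets.

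**Exploration with Approximate Models.** The closest result is that of Wagenmaker et al. (2024), who reach accuracies below the error of a given linear simulator. They assume an exactly low-rank environment, a Bellman-complete value class, reachability in the simulator, and error $O(\lambda/(dHA^3))$ for a reachability parameter $\lambda$. We use their observation that long runs outside a covered region are geometrically unlikely, so that logarithmically many uniform actions suffice. Random suffixes play a related role in Golowich et al. (2022).

**Other Techniques.** Our confidence sets compare squared losses, as in Antos et al. (2008) and Jin et al. (2021). Lemma A.2 is a version of the potential argument of Xie et al. (2023). Extrapolation from short importance-weighted windows appears in Sekhari et al. (2021). The use of contraction to control repeated projection errors goes back to Boyen and Koller (1998).

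## 3 Preliminaries

For a signed measure $\nu$, we write $\|\nu\|_1$ for the total mass of $|\nu|$ and $\nu(u)$ for $\int u\,d\nu$. Logarithms are natural.

**Markov Decision Processes.** An MDP has a standard Borel state space $\mathcal X$, $A\ge2$ actions, horizon $H$, an initial distribution, kernels $P_h$, and rewards $r_h(x,a)\in[0,1]$. The initial distribution, kernels and rewards are unknown. We write $z_h=(x_h,a_h)$ and $V^\pi=\mathbb E^\pi\sum_{h=1}^H r_h(z_h)$. The learner runs complete episodes and observes their states and rewards.

**Function Approximation.** The learner is given a number $\eta>0$ and a finite class $\Phi$ of feature maps $\phi=(\phi_h)_h$, with $\phi_h(z)\in\mathbb R^d$ and $\|\phi_h(z)\|_2\le1$.

**Assumption 1.** There are $\phi^\star\in\Phi$ and vectors $\mu_h=(\mu_h^1,\dots,\mu_h^d)$ of signed measures with $\sum_l\|\mu_h^l\|_1^2\le d$ such that, for all $h$ and $z$,
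$$\big\|P_h(\cdot\mid z)-\langle\phi_h^\star(z),\mu_h\rangle\big\|_1\le\eta .$$

For $|\Phi|=1$, this is the transition condition in the misspecified linear MDP of Jin et al. (2020). We place no condition on the rewards. Every MDP satisfies Assumption 1 with $\eta=1$, by taking $\mu_h=0$. For $\eta<1$ we set
$$\alpha=\frac{\log A}{\log(1/\eta)} .$$

**Agnostic PAC Learning.** The learner is also given a finite class $\Pi$ of Markov policies, which may be stochastic. Let $V^\star=\max_{\pi\in\Pi}V^\pi$. Given $\epsilon,\delta\in(0,1)$, the goal is to return $\widehat\pi$ with $V^{\widehat\pi}\ge V^\star-\epsilon$, with probability at least $1-\delta$.

Some restriction on the comparator is needed even for $H=1$, since an arbitrary reward on infinitely many states cannot be learned. If $\Pi$ contains an optimal policy, then $\widehat\pi$ is $\epsilon$-optimal in the usual sense. This holds, for example, for the greedy policies of any class containing $Q^\star$.

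## 4 Theoretical Results

We begin with two limitations. Section 4.1 recalls that the floor is unavoidable when only value functions are approximated. Section 4.2 gives a lower bound on the cost of removing it under Assumption 1. Section 4.3 contains the main result.

### 4.1 Approximately Linear Values Leave a Floor

The following is the standard tree construction (Krishnamurthy et al., 2016).

**Proposition 1.** For every $\eta\in(0,1]$ there are a class $\Pi$ of size $A^H$ and a family of MDPs with the following properties. For the feature $\phi\equiv1$, every $Q^\pi$ and every Bellman backup of a linear function is uniformly within $\eta$ of a linear function. Yet any learner using at most $A^H/2-1$ episodes has $\mathbb E[V^\star-V^{\widehat\pi}]\ge\eta/2$ on some member of the family.

Small inherent Bellman error is therefore not enough. A positive result must use the closeness of the transition distributions themselves.

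### 4.2 The Cost of Going Below the Floor

**Proposition 2.** Let $\eta\in(0,1]$, $k\ge1$ and $H=k+1$. There are a class $\Pi$ of size $A^k$ and a family of MDPs satisfying Assumption 1 with $d=|\Phi|=1$ such that any learner using at most $A^k/(2\eta^{2k})$ episodes has
$$\mathbb E[V^\star-V^{\widehat\pi}]\ge\eta^k/32$$
on some member of the family. This holds even if the rewards are known and $\widehat\pi$ is history dependent.

At $\eta=1$, constant accuracy requires $\Omega(A^{H-1})$ episodes. For $\eta<1$ and $\epsilon=\eta^k/32$, expected error below $\epsilon$ requires more than $\frac12(32\epsilon)^{-2-\alpha}$ episodes.

### 4.3 Learning to Any Accuracy with Windowed Residuals

Fix a window length $k\ge2$ and let $B=9kH\sqrt d$. To avoid boundary cases, prepend dummy steps $1-k,\dots,0$. They have a single state and no reward, all policies act uniformly there, and all features equal $e_1$. The kernel $P_0$ is the initial distribution. These steps satisfy Assumption 1 with zero error and require no interaction.

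**Hypotheses.** A hypothesis is a triple $f=(\pi,\phi,w)$ with $\pi\in\Pi$ and $\phi\in\Phi$. The array $w$ holds one vector $w_{i,j}$ for each $1\le j\le H$ and $j-k\le i<j$. This vector belongs to a fixed $\eta^k/(2k)$-net inside the ball of radius $4H\sqrt d\,\eta^{j-i-1}$. Let $\mathcal F$ be the finite set of hypotheses, and write $\ell_{i,j}(z)=\langle\phi_i(z),w_{i,j}\rangle$.

On a trajectory, define the residuals
$$Y_{j,j}=r_j(z_j)+\sum_{j'=j+1}^{\min(j+k,H)}\ell_{j,j'}(z_j),\qquad Y_{i,j}=Y_{i+1,j}-\ell_{i,j}(z_i).$$
Thus $\ell_{j-1,j}$ predicts the target $Y_{j,j}$, then $\ell_{j-2,j}$ predicts what is left, and so on for $k$ steps. Each prediction is added to the target of its own step. All residuals lie in $[-B,B]$.

The predictions at dummy steps are constants. Their sum $v(f)=\sum_{i\le0}\sum_j\ell_{i,j}$ is the value claimed by $f$. All other predictions cancel, so on every trajectory
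$$\sum_{j=1}^H Y_{j-k,j}=\sum_{j=1}^H r_j(z_j)-v(f).\tag{1}$$

**Tests.** Call $(h,i,j)$ *admissible* if $1\le j\le H$ and $j-k<h\le i<j$. Let $W_{h,j}=\prod_{l=h}^j A\,\pi_l(a_l\mid x_l)$, which is at most $A^k$. Define
$$\mathcal L^t_{h,i,j}(f,g)=\sum_{s<t}W_{h,j}\,\big(Y_{i+1,j}-g(z_i)\big)^2,$$
where term $s$ is evaluated on the trajectory $\tau^{s,h}$ collected below. We compare $\ell_{i,j}$ with a finite class $\mathcal G_i$ of nonlinear functions of the features. The learner constructs this class from $\Phi$ (Lemma A.3).

> **Algorithm 1: Optimism with Windowed Residuals**
>
> For $t=1,\dots,T$:
>
> 1. Let $\mathcal F^t$ be the set of $f\in\mathcal F$ such that, for all admissible $(h,i,j)$,
> $$\mathcal L^t_{h,i,j}(f,\ell_{i,j})\le\min_{g\in\mathcal G_i}\mathcal L^t_{h,i,j}(f,g)+2TB^2\eta^{j-i}.$$
> 2. Choose $f^t\in\mathcal F^t$ maximizing $v(f)$, or any hypothesis if $\mathcal F^t$ is empty. Let $\pi^t$ be its policy.
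> 3. For each $h$ with $1-k<h<H$, collect a trajectory $\tau^{t,h}$ by playing $\pi^t$ before step $h$ and uniform actions from step $h$ on.
>
> Return the uniform mixture $\widehat\pi$ of $\pi^1,\dots,\pi^T$.

The parameters $k$ and $T$ are set in Appendix B. Below, $\widetilde O$ hides powers of $\log(2dH/\epsilon)$ and factors depending only on $A$ and $\eta$. Equation (8) gives the explicit bound.

**Theorem 1.** Under Assumption 1 with any $\eta<1$, Algorithm 1 satisfies $V^{\widehat\pi}\ge V^\star-\epsilon$ with probability at least $1-\delta$. The number of episodes is
$$\widetilde O\left(H\Big(dH+\log\frac{|\Pi||\Phi|}{\delta}\Big)\Big(\frac{dH^2}{\epsilon}\Big)^{2+2\alpha}\right).$$

The condition on $\eta$ does not involve $d$, $H$ or $\epsilon$, and Proposition 2 shows that it cannot be relaxed. If $\eta\le1/A$, we may run the algorithm with $\eta=1/A$. Then $\alpha=1$, and (8) is polynomial in all parameters.

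For small $\eta$, a different test brings the exponent close to the lower bound.

**Theorem 2.** If $\eta<1/2$, the guarantee of Theorem 1 holds for a variant of Algorithm 1, with the exponent $2+2\alpha$ replaced by
$$2+\frac{\log(25A)}{\log(1/(2\eta))}.$$

For example, if $\eta=A^{-b}$ with $b>0$ fixed, then Theorem 2 and Proposition 2 show that the optimal exponent tends to $2+1/b$ as $A\to\infty$.

Since a coarse approximation suffices, Theorem 1 also applies to nonparametric models.

**Corollary 1.** Let $\mathcal X=[0,1]^D$, and suppose $\|P_h(\cdot\mid x,a)-P_h(\cdot\mid x',a)\|_1\le L\|x-x'\|_\infty$ for all $h,x,x',a$, with $L>0$. Fix $A,L,D$ and any $c>0$. Then agnostic PAC learning takes $\widetilde O\big(H(H+\log(|\Pi|/\delta))(H^2/\epsilon)^{2+c}\big)$ episodes, with constants depending on $A,L,D,c$.

*Proof.* Let $\eta=A^{-2/c}$, and partition $\mathcal X$ into $\lceil L/\eta\rceil^D$ equal cubes. Let $\phi$ be the indicator vector of the pair (cube, action). Let the corresponding component of $\mu_h$ be the transition distribution at the cube's center. Then Assumption 1 holds with $d=A\lceil L/\eta\rceil^D$, and $2\alpha=c$. ∎

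By comparison, guarantees against all policies in such models have exponents that grow with $D$ (e.g., Song et al., 2024).

**The Role of the Nonlinear Class.** We must control $u_{i,j}(z)=\mathbb E^\pi[Y_{i,j}\mid z_i=z]$. This function lies in no known small class, so its size cannot be estimated directly. Assumption 1 approximates its backup with error $\eta\|u_{i,j}\|_\infty$, but data only control averages. Lemma A.3 shows that for every bounded $u$, some $g\in\mathcal G_i$ satisfies, up to discretization,
$$(P_iu-g)^2\le\eta\,P_i(u^2)\quad\text{at every }z.$$
Hence, whenever $\ell_{i,j}$ passes its test, the mean square of the residual contracts by about $\eta$. This holds under any data distribution, with no loss in $d$.

**Remark (Proper Output).** On the success event, at least half of $\pi^1,\dots,\pi^T$ are $2\epsilon$-optimal in $\Pi$. Sampling $O(\log(1/\delta))$ of them and evaluating each by rollouts gives a $3\epsilon$-optimal member of $\Pi$.

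## 5 Discussion

Under uniform $\ell_1$ misspecification, inaccurate features change the polynomial rate of policy learning but do not limit its final accuracy. Several questions remain.

- For general $A$ and $\eta$, our bounds on the excess exponent differ by a factor of two. What is its exact value?
- Our algorithms search over all hypotheses. Can they be implemented with classification and regression oracles?
- Uniformity in Assumption 1 cannot simply be replaced by an average, since a hard tree entered with probability $\eta$ restores the floor. Which intermediate conditions suffice?

## References

- Agarwal, Kakade, Krishnamurthy, Sun. FLAMBE: Structural complexity and representation learning of low rank MDPs. NeurIPS 2020.
- Antos, Szepesvári, Munos. Learning near-optimal policies with Bellman-residual minimization based fitted policy iteration and a single sample path. Machine Learning, 2008.
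- Boyen, Koller. Tractable inference for complex stochastic processes. UAI 1998.
- Du, Kakade, Wang, Yang. Is a good representation sufficient for sample efficient reinforcement learning? ICLR 2020.
- Golowich, Moitra, Rohatgi. Learning in observable POMDPs, without computationally intractable oracles. NeurIPS 2022.
- Hong, Wang, Gu, Wang. Online KL-regularized reinforcement learning with function approximation under misspecification. arXiv:2606.06053, 2026.
- Jia, Li, Rakhlin, Sekhari, Srebro. When is agnostic reinforcement learning statistically tractable? NeurIPS 2023.
- Jin, Liu, Miryoosefi. Bellman eluder dimension: New rich classes of RL problems, and sample-efficient algorithms. NeurIPS 2021.
- Jin, Yang, Wang, Jordan. Provably efficient reinforcement learning with linear function approximation. COLT 2020.
- Kearns, Mansour, Ng. Approximate planning in large POMDPs via reusable trajectories. NeurIPS 1999.
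- Krishnamurthy, Agarwal, Langford. PAC reinforcement learning with rich observations. NeurIPS 2016.
- Krishnamurthy, Li, Sekhari. The role of environment access in agnostic reinforcement learning. COLT 2025.
- Lattimore, Szepesvári, Weisz. Learning with good feature representations in bandits and in RL with a generative model. ICML 2020.
- Li. The sample complexity of policy learning with $\mu$-resets. arXiv:2608.07772, 2026.
- Modi, Chen, Krishnamurthy, Jiang, Agarwal. Model-free representation learning and exploration in low-rank MDPs. JMLR, 2024.
- Sekhari, Dann, Mohri, Mansour, Sridharan. Agnostic reinforcement learning with low-rank MDPs and rich observations. NeurIPS 2021.
- Song, Wu, Foster, Krishnamurthy. Rich-observation reinforcement learning with continuous latent dynamics. ICML 2024.
- Vial, Parulekar, Shakkottai, Srikant. Improved algorithms for misspecified linear Markov decision processes. AISTATS 2022.
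- Wagenmaker, Huang, Ke, Boots, Jamieson, Gupta. Overcoming the sim-to-real gap: Leveraging simulation to learn to explore for real-world RL. arXiv:2410.20254, 2024.
- Xie, Foster, Bai, Jiang, Kakade. The role of coverage in online reinforcement learning. ICLR 2023.
- Zanette, Lazaric, Kochenderfer, Brunskill. Learning near optimal policies with low inherent Bellman error. ICML 2020.
- Zhang, Fan, He, Gu. Achieving constant regret in linear Markov decision processes. NeurIPS 2024.

## A Technical Results

Let $\Lambda=\log(2dHk/\eta^k)$, which exceeds 1. A ball of radius $R$ in $\mathbb R^d$ contains an $s$-net of size at most $(1+2R/s)^d$, and all our nets are chosen this way.

**Lemma A.1 (Freedman's inequality).** Let $X_s$ be adapted with $|X_s|\le R$, and let $\mathbb E_s$ condition on the past. Fix $0<\lambda\le1/(2R)$. With probability at least $1-\delta$, for all $t$,
$$\Big|\sum_{s<t}(X_s-\mathbb E_sX_s)\Big|\le\lambda\sum_{s<t}\mathbb E_sX_s^2+\frac{\log(2/\delta)}{\lambda}.$$

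*Proof.* Since $e^x\le1+x+x^2$ for $|x|\le1$, both processes $\exp\big(\pm\lambda\sum(X_s-\mathbb E_sX_s)-\lambda^2\sum\mathbb E_sX_s^2\big)$ are supermartingales. Apply Ville's inequality to each. ∎

**Lemma A.2.** Let $\nu^1,\dots,\nu^T$ be nonnegative measures, each bounded above by a common measure of mass at most $c$. Suppose $|u^t|\le B$ and $\sum_{s<t}\nu^s((u^t)^2)\le\beta$ for every $t$. Then for any $n\ge1$,
$$\sum_{t=1}^T\nu^t(|u^t|)\le\sqrt{2cT(\beta+ncB^2)\log(1+T/n)} .$$

*Proof.* Let $p_t\in[0,1]$ be the density of $\nu^t$ with respect to the common measure, and let $N_t=n+\sum_{s<t}p_s$. By Cauchy–Schwarz,
$$\nu^t(|u^t|)^2\le\int N_t(u^t)^2\cdot\int\frac{p_t^2}{N_t}\le(\beta+ncB^2)\int\frac{p_t}{N_t}.$$
Since $p_t/N_t\le1$, we have $p_t/N_t\le2\log(N_{t+1}/N_t)$. Sum over $t$ and apply Cauchy–Schwarz again. ∎

**Lemma A.3.** For each step $i$ there is a class $\mathcal G_i$ of functions bounded by $B$, depending only on $\Phi,d,H,k,\eta$, with $\log|\mathcal G_i|\le\log|\Phi|+O(dk\Lambda^2/\eta)$. Under Assumption 1, for every measurable $u:\mathcal X\to[-B,B]$, some $g\in\mathcal G_i$ satisfies
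$$(P_iu-g)^2\le\eta\,(1+1/k)\big(P_i(u^2)+B^2\eta^k\big)\quad\text{pointwise.}$$

*Proof.* Let $\gamma=\eta/(8k)$ and $\eta'=\eta+\gamma$. Let $M$ be the least integer with $(1+\gamma)^{-M}\le\gamma\eta^{k/2}$, and put
$$\mathcal V=\{0\}\cup\{\pm B(1+\gamma)^{-l}:0\le l\le M\}.$$
Then $|\mathcal V|=O(k\Lambda/\eta)$. For a probability vector $p$ on $\mathcal V$, write $m_p=\sum_vp_vv$ and $s_p=\sum_vp_vv^2$.

*A common estimate of the mean.* For $y\in\mathbb R^{\mathcal V}$, let $\mathcal C(y)$ be the set of probability vectors within $\ell_1$ distance $\eta'$ of $y$. Take $p,p'\in\mathcal C(y)$ and let $o=\min(p,p')$. The vector $p-o$ lies between $0$ and $p$, and has mass $\frac12\|p-p'\|_1\le\eta'$. By Cauchy–Schwarz,
$$\Big|m_p-\sum_vo_vv\Big|\le\sqrt{\eta's_p},$$
and the same holds for $p'$. So the intervals $m_p\pm\sqrt{\eta's_p}$, for $p\in\mathcal C(y)$, intersect pairwise. The supremum of their left endpoints therefore lies in all of them.

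Let $q(y)$ be this supremum clipped to $[-B,B]$, and let $q(y)=0$ if $\mathcal C(y)$ is empty. The function $q$ is Borel, being upper semicontinuous on the closed set where $\mathcal C(y)$ is nonempty. Since $|m_p|\le B$,
$$|m_p-q(y)|\le\sqrt{\eta's_p}\quad\text{for all }p\in\mathcal C(y).\tag{2}$$

*The class.* Let $\mathcal G_i$ consist of the functions $z\mapsto q\big((\langle\phi_i(z),\theta_v\rangle)_{v\in\mathcal V}\big)$. Here $\phi\in\Phi$, and each $\theta_v$ lies in a $\gamma/|\mathcal V|$-net of the ball of radius $\sqrt d$. The size bound follows.

*Approximation.* Round $u$ toward zero to get a $\mathcal V$-valued function $\bar u$. Then $|\bar u|\le|u|$ and $|u-\bar u|\le\gamma|u|+\gamma B\eta^{k/2}$. Choose $\phi=\phi^\star$, and let $\theta_v$ be the net point nearest to $\mu_i(\{\bar u=v\})$. Let $g$ be the resulting function.

By Assumption 1, the law of $\bar u$ under $P_i(\cdot\mid z)$ is within $\eta+\gamma$ of $(\langle\phi^\star_i(z),\theta_v\rangle)_v$. So (2) gives
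$$|P_iu-g|\le(\sqrt{\eta'}+\gamma)\sqrt{P_i(u^2)}+\gamma B\eta^{k/2}\le(\sqrt{\eta'}+2\gamma)\sqrt{P_i(u^2)+B^2\eta^k}.$$
Finally, $(\sqrt{\eta'}+2\gamma)^2\le\eta\,(1+\tfrac5{16k})^2\le\eta\,(1+1/k)$. ∎

## B Proof of Main Results

Section B.1 shows that an accurate hypothesis exists. Section B.2 decomposes the error of an arbitrary hypothesis. Sections B.3 and B.4 bound the resulting terms using the two tests.

**Parameters.** Let $\kappa=\sqrt\eta$ for Theorem 1 and $\kappa=2\eta$ for Theorem 2. Let $k$ be the least integer $k\ge2$ with
$$128\,dH^2k^{5/2}\sqrt\Lambda\;\kappa^{k-1}\le\epsilon.\tag{3}$$
Then $4H\eta^k\le1$ and $k=O\big(\frac1{1-\kappa}\log\frac{2dH}{(1-\kappa)\epsilon}\big)$. Let $N$ be the number of tuples $(f,h,i,j,g)$ appearing in the tests, and set $\iota=d+\log(2N/\delta)$.

**Operators.** Fix a policy $\pi$. For a function $u$ of the state and action at step $i+1$, write $u^\pi(x)=\sum_a\pi_{i+1}(a\mid x)u(x,a)$. Define
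$$K_iu=P_iu^\pi,\qquad L_iu=\langle\phi^\star_i,\mu_i(u^\pi)\rangle,\qquad \Delta_i=K_i-L_i .$$
In the supremum norm, these operators have norms at most $1$, $1+\eta$ and $\eta$. The coefficient vector of $L_iu$ has norm at most $\sqrt d\,\|u\|_\infty$.

For a hypothesis with policy $\pi$, the conditional residuals are given by $u_{j,j}(z_j)=Y_{j,j}$ and
$$u_{i,j}=K_iu_{i+1,j}-\ell_{i,j}.\tag{4}$$
They satisfy $|u_{i,j}|\le B$.

### B.1 An Accurate Hypothesis

**Lemma B.1.** There is $f^\star\in\mathcal F$ with $\|u_{i,j}\|_\infty\le5H\eta^{j-i}$ for all $i,j$, and $v(f^\star)\ge V^\star-5H^2\eta^k$.

*Proof.* Take a best policy in $\Pi$ and the features $\phi^\star$. First ignore the nets. Working backward in $i$, set $\ell_{i,j}=L_iu_{i+1,j}$. By (4), $u_{i,j}=\Delta_i\cdots\Delta_{j-1}u_{j,j}$.

For $1\le h\le H$, let $Q_h=\sum_{j=h}^{\min(h+k-1,H)}u_{h,j}$, and let $Q_{H+1}=0$. The definitions give
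$$u_{h,h}=r_h+L_hQ_{h+1},\qquad Q_h=r_h+K_hQ_{h+1}-u_{h,h+k},$$
where the last term is absent if $h+k>H$.

We claim that $\|u_{h,h}\|_\infty\le4H$ and $\|Q_h\|_\infty\le2(H-h+1)$. Suppose this holds at all later steps. The first identity gives $\|u_{h,h}\|_\infty\le1+4(H-h)\le4H$. The second gives the bound on $Q_h$, because $\|u_{h,h+k}\|_\infty\le4H\eta^k\le1$. This proves the claim.

Hence $\|u_{i,j}\|_\infty\le4H\eta^{j-i}$ and $\|w_{i,j}\|_2\le4H\sqrt d\,\eta^{j-i-1}$. Now round each $w_{i,j}$ to its net. A residual contains at most $2k$ linear terms, so it changes by at most $\eta^k$. This proves the first statement. Taking expectations in (1) proves the second. ∎

### B.2 Decomposing the Error

**Lemma B.2.** For every $\pi$, every $1\le j\le H$ and every $j-k<h\le j$, there is a nonnegative measure $\nu^\pi_{h,j}$ on $\mathcal X$ with the following properties, where $m=j-h$.

1. It is at most the law of $x_h$ under $\pi$, and its mass is at most $\eta^{k-1-m}$.
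2. It is at most $\eta^{k-1-m}\bar\mu_{h-1}$, where $\bar\mu_i=\sum_l|\mu_i^l|$ has mass at most $d$.
3. Every hypothesis $f$ with policy $\pi$ satisfies
$$|v(f)-V^\pi|\le2HB\eta^{k-1}+\sum_{j=1}^H\sum_{h=j-k+1}^j\nu^\pi_{h,j}\big(|u^\pi_{h,j}|\big).$$

*Proof.* Split $P_i=P_i^{\rm in}+P_i^{\rm out}$, where $P_i^{\rm in}(\cdot\mid z)$ is the minimum of the measures $P_i(\cdot\mid z)$ and $\bar\mu_i$. Since $\langle\phi_i^\star(z),\mu_i\rangle\le\bar\mu_i$, Assumption 1 shows that $P_i^{\rm out}(\cdot\mid z)$ has mass at most $\eta$.

Fix $j$, and let $\rho_{j-k}$ be the law of $z_{j-k}$ under $\pi$. For $j-k\le i<j$, set $\nu^\pi_{i+1,j}=\rho_iP_i^{\rm in}$. Let $\rho_{i+1}$ be $\rho_iP_i^{\rm out}$ followed by an action from $\pi_{i+1}$. By induction, $\rho_i$ is at most the law of $z_i$ and has mass at most $\eta^{i-j+k}$. This proves properties 1 and 2.

By (4),
$$\rho_i(u_{i,j})=\nu^\pi_{i+1,j}(u^\pi_{i+1,j})+\rho_{i+1}(u_{i+1,j})-\rho_i(\ell_{i,j}).$$
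Summing over $i$ gives
$$\mathbb E^\pi Y_{j-k,j}=\sum_{h=j-k+1}^j\nu^\pi_{h,j}(u^\pi_{h,j})+\rho_j(u_{j,j})-\sum_{i=j-k}^{j-1}\rho_i(\ell_{i,j}).$$
We have $|\rho_j(u_{j,j})|\le B\eta^k$. The norm constraint on $w_{i,j}$ gives $|\rho_i(\ell_{i,j})|\le4H\sqrt d\,\eta^{k-1}$. So the last two terms together have absolute value at most $2B\eta^{k-1}$. Sum over $j$ and use (1). ∎

Suppose $f^\star\in\mathcal F^t$ for every $t$. Then $v(f^t)\ge v(f^\star)$, and the two lemmas give
$$V^\star-V^{\widehat\pi}\le5H^2\eta^k+2HB\eta^{k-1}+\sum_{j=1}^H\sum_{h=j-k+1}^jR_{h,j},\qquad R_{h,j}=\frac1T\sum_{t=1}^T\nu^{\pi^t}_{h,j}(|u^t_{h,j}|).\tag{5}$$
Here $u^t_{h,j}$ is the function $u^\pi_{h,j}$ of the hypothesis $f^t$.

We use the following norm in both remaining sections. Fix $t$, $h$ and a hypothesis with policy $\pi$. For a function $\psi$ of $z_i$ with $i\ge h$, let
$$\|\psi\|^2=\sum_{s<t}\mathbb E^{s}[\psi(z_i)^2],$$
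where $\mathbb E^s$ plays $\pi^s$ before step $h$ and $\pi$ from step $h$ on. Multiplying by $W_{h,j}$ converts expectations over $\tau^{s,h}$, up to step $j$, into $\mathbb E^s$. By Jensen's inequality and property 1,
$$\|K_i\psi\|\le\|\psi\|\ \text{ for }\psi\text{ at step }i+1,\qquad\sum_{s<t}\nu^{\pi^s}_{h,j}\big((\psi^\pi)^2\big)\le\|\psi\|^2\ \text{ for }\psi\text{ at step }h.\tag{6}$$

### B.3 Proof of Theorem 1

Set $T=\lceil54k(A/\eta)^k\iota\rceil$.

**Lemma B.3.** With probability at least $1-\delta$, the following holds for every $t$. The set $\mathcal F^t$ contains $f^\star$, and every $f\in\mathcal F^t$ satisfies $\|u_{h,j}\|^2\le67k\,TB^2\eta^{j-h}$ whenever $j-k<h\le j$.

*Proof.* Fix $(f,h,i,j,g)$ and let $e=K_iu_{i+1,j}-g$. On the trajectory $\tau^{s,h}$, define
$$X_s=W_{h,j}\big[(Y_{i+1,j}-\ell_{i,j}(z_i))^2-(Y_{i+1,j}-g(z_i))^2\big].$$
Then $|X_s|\le4A^kB^2$, and the conditional mean of $X_s$ is $\mathbb E^s[u_{i,j}^2-e^2]$. The bracket has absolute value at most $3B|g-\ell_{i,j}|$, and $g-\ell_{i,j}=u_{i,j}-e$. So the conditional second moment is at most $18A^kB^2\,\mathbb E^s[u_{i,j}^2+e^2]$.

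Apply Lemma A.1 with $\lambda=1/(54kA^kB^2)$ and take a union bound. With probability at least $1-\delta$, for all tuples and all $t$,
$$\Big|\sum_{s<t}X_s-\|u_{i,j}\|^2+\|e\|^2\Big|\le\frac{\|u_{i,j}\|^2+\|e\|^2}{3k}+TB^2\eta^k.\tag{7}$$

For $f^\star$, Lemma B.1 and (7) give
$$\sum_{s<t}X_s\le\tfrac43\cdot25\,TH^2\eta^{2(j-i)}+TB^2\eta^k\le2TB^2\eta^{j-i}.$$
Hence $f^\star\in\mathcal F^t$.

Now let $f\in\mathcal F^t$. Take the function $g$ that Lemma A.3 provides for $u^\pi_{i+1,j}$. By Jensen's inequality,
$$\|e\|^2\le\eta(1+1/k)\big(\|u_{i+1,j}\|^2+TB^2\eta^k\big).$$
The test and (7) give
$$\big(1-\tfrac1{3k}\big)\|u_{i,j}\|^2\le\big(1+\tfrac1{3k}\big)\|e\|^2+3TB^2\eta^{j-i}.$$
Put $c_i=\|u_{i,j}\|^2/(TB^2\eta^{j-i})$. Since $(3k+1)/(3k-1)\le1+1/k$, the last two displays imply $c_i\le(1+1/k)^2c_{i+1}+9$. Also $c_j\le1$. After at most $k-1$ iterations we obtain $c_h\le9k\,(1+1/k)^{2k}\le67k$. ∎

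**Accuracy.** Work on the event of Lemma B.3. Fix $h$ and $j$, and let $m=j-h$. By (6) and Lemma B.2, Lemma A.2 applies with
$$c=d\eta^{k-1-m},\qquad\beta=67kTB^2\eta^m,\qquad n=T\eta^k/d\ge1.$$
Since $ncB^2\le TB^2\eta^m$, it gives $R_{h,j}\le B\sqrt{136\,dk\Lambda\,\eta^{k-1}}$. This bound does not depend on $m$. Substituting into (5) and using (3),
$$V^\star-V^{\widehat\pi}\le(5+18+105)\,dH^2k^{5/2}\sqrt\Lambda\,\eta^{(k-1)/2}\le\epsilon .$$

**Number of episodes.** The algorithm uses at most $(H+k)T$ episodes. Minimality of $k$ gives $\kappa^{-(k-2)}\le128dH^2k^{5/2}\sqrt\Lambda/\epsilon$. Since $A/\eta=\eta^{-(1+\alpha)}$, the total is
$$O\left(k(H+k)\Big(\frac A\eta\Big)^2\,\iota\,\Big(\frac{128\,dH^2k^{5/2}\sqrt\Lambda}{\epsilon}\Big)^{2+2\alpha}\right).\tag{8}$$
The sizes of the nets and Lemma A.3 give $\iota=O\big(dk\Lambda(H+\Lambda/\eta)+\log(|\Pi||\Phi|/\delta)\big)$. This proves Theorem 1. ∎

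### B.4 Proof of Theorem 2

Let $S_c(y)=\mathrm{sign}(y)\max(|y|-c,0)$. Define
$$B_0=B,\qquad B_m=2\eta B_{m-1}+B\eta^m,\qquad t_m=5H\eta^m,\qquad c_m=t_m+\eta B_{m-1}+\eta^k.$$
Then $B_m\le2B(2\eta)^m$.

**The modified test.** For admissible $(h,i,j)$, let $m=j-i$. The test functions are now
$$g=S_{c_m}\big(\langle\phi_i',\theta\rangle-\ell_{i,j}\big),\quad\text{clipped to }[-3B,3B].$$
Here $\phi'\in\Phi$, and $\theta$ lies in an $\eta^k$-net of the ball of radius $B\sqrt d$. On $\tau^{s,h}$, let
$$X_s=W_{h,j}\big(2g(z_i)Y_{i,j}-g(z_i)^2-2t_m|g(z_i)|\big).$$
Keep $f$ in $\mathcal F^t$ if $\sum_{s<t}X_s\le\beta:=98A^kB^2\iota$ for all admissible triples and all test functions. Set $T=\lceil98(25A)^k(2\eta)^{-2k}\iota\rceil$. The rest of Algorithm 1 is unchanged.

**Concentration.** We have $|X_s|\le7B\,W_{h,j}|g(z_i)|$. Apply Lemma A.1 with $\lambda=1/(98A^kB^2)$ and take a union bound. With probability at least $1-\delta$, for all tuples and all $t$,
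$$\Big|\sum_{s<t}X_s-\sum_{s<t}\mathbb E^s\big[2gu_{i,j}-g^2-2t_m|g|\big]\Big|\le\tfrac12\|g\|^2+\beta.\tag{9}$$
For $f^\star$ we have $|u_{i,j}|\le t_m$, so the integrand is at most $-g^2$. Hence $f^\star$ passes every test.

**Residuals of surviving hypotheses.** Let $f\in\mathcal F^t$, fix $h$ and $j$, and put $\sigma_i=S_{B_{j-i}}(u_{i,j})$. Then $\sigma_j=0$.

For $h\le i<j$, the function $\bar u=u_{i+1,j}-\sigma_{i+1}$ is bounded by $\min(B,B_{m-1})$. Let $\theta$ be the net point nearest to the coefficient vector of $L_i\bar u$, and let $\psi=\langle\phi_i^\star,\theta\rangle-\ell_{i,j}$. By (4),
$$|u_{i,j}-\psi-K_i\sigma_{i+1}|\le\eta B_{m-1}+\eta^k .$$
Since $|\psi|\le3B$, the function $g=S_{c_m}(\psi)$ is a test function. The last display has two pointwise consequences:
$$2gu_{i,j}-g^2-2t_m|g|\ge g^2-2|g|\,|K_i\sigma_{i+1}|,\qquad|\sigma_i|\le|g|+|K_i\sigma_{i+1}|.$$
The first holds because $\mathrm{sign}(g)\,\psi=|g|+c_m$ wherever $g\ne0$. The second holds because $|\psi|\le|g|+c_m$ and $c_m+\eta B_{m-1}+\eta^k\le B_m$.

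Combining the first inequality with the test, (6) and (9) gives $\frac12\|g\|^2-2\|g\|\|\sigma_{i+1}\|\le2\beta$. Hence $\|g\|\le4\|\sigma_{i+1}\|+2\sqrt\beta$. The second inequality then gives $\|\sigma_i\|\le5\|\sigma_{i+1}\|+2\sqrt\beta$. Therefore
$$\|\sigma_h\|^2\le25^k\beta\le TB^2(2\eta)^{2k}.$$

**Conclusion.** We have $|u^\pi_{h,j}|\le B_{j-h}+|\sigma_h^\pi|$. By the mass bound in Lemma B.2, the first term contributes at most $2B(2\eta)^{k-1}$ to $R_{h,j}$. For the second, apply (6) and Lemma A.2 with $c=d$ and $n=T(2\eta)^{2k}/d\ge1$. It contributes at most $B(2\eta)^k\sqrt{8d\Lambda}$. By (5) and (3),
$$V^\star-V^{\widehat\pi}\le67\,dH^2k^2\sqrt\Lambda\,(2\eta)^{k-1}\le\epsilon.$$

Finally, $(25A)^k(2\eta)^{-2k}=(\kappa^{-k})^{2+\log(25A)/\log(1/\kappa)}$, and $\iota=O\big(dHk\Lambda+\log(|\Pi||\Phi|/\delta)\big)$. Minimality of $k$ gives the stated number of episodes, as in (8). ∎

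## C Lower Bound Proofs

### C.1 Proof of Proposition 1

Let the state be the sequence of earlier actions. The only reward is $\eta$, paid at step $H$ if all $H$ actions match a hidden sequence. Let $\Pi$ consist of all action sequences. Every $Q^\pi$ takes values in $[0,\eta]$, and the backup of a constant is within $\eta$ of that constant.

Draw the hidden sequence uniformly. Run the learner for $T$ episodes, followed by one episode of $\widehat\pi$. Until the hidden sequence is played, the observations do not depend on it. It is therefore played with probability at most $(T+1)/A^H\le1/2$. So $\mathbb EV^{\widehat\pi}\le\eta/2$, while $V^\star=\eta$. ∎

### C.2 Proof of Proposition 2

**Construction.** We use a noisy combination lock whose state labels are hidden in a large observation space, a device also used by Sekhari et al. (2021). States are pairs $(n,y)\in\{1,\dots,M\}\times\{\pm1\}$, and $x_1=(1,1)$. An instance is specified by actions $a^\star=(a_1^\star,\dots,a_k^\star)$ and signs $s_h(n)\in\{\pm1\}$, with $s_1\equiv s_{k+1}\equiv1$. Let $\eta_h=\eta$ for $h<k$ and $\eta_k=\eta/2$. Set
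$$P_h\big((n',y')\mid(n,y),a\big)=\frac{1+\eta_h\,y\,y'\,s_h(n)\,s_{h+1}(n')\,\mathbf 1\{a=a_h^\star\}}{2M}.$$
The only reward is $(1+y)/2$, paid at step $k+1$. Each transition distribution is within $\eta$ of uniform in $\ell_1$, so Assumption 1 holds with $\phi\equiv1$.

Let $\Pi$ contain the $A^k$ sequences of the first $k$ actions, with a fixed last action. Put $\Gamma=\eta^k/2$. Under $a^\star$, the mean of $y_hs_h(n_h)$ is multiplied by $\eta_h$ at step $h$. Hence $V^\star\ge(1+\Gamma)/2$.

**Reduction to a bandit.** Draw $a^\star$ and the free signs uniformly. Run the learner for $T\le A^k/(2\eta^{2k})$ episodes, followed by one test episode of $\widehat\pi$.

The indices $n_2,\dots,n_{k+1}$ are independent and uniform, and can be drawn in advance. Except with probability $k(T+1)^2/M$, no index repeats at any of these steps. Choose $M$ so that this probability is at most $\eta^k/32$. Up to this error in total variation, we may assume that the free signs are redrawn in every episode.

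In that experiment, the likelihood of $y_2,\dots,y_{k+1}$ along actions $a_{1:k}$ is
$$2^{-k}\,\mathbb E_s\prod_{h=1}^k\big(1+\eta_hy_hy_{h+1}s_hs_{h+1}\mathbf 1\{a_h=a_h^\star\}\big)=2^{-k}\big(1+\Gamma y_{k+1}\mathbf 1\{a_{1:k}=a^\star\}\big).$$
To see this, expand the product. A term survives only if each of $s_2,\dots,s_k$ appears an even number of times, which leaves the empty term and the full term. So $y_2,\dots,y_k$ are uniform. The sign $y_{k+1}$ has mean $\Gamma$ if $a^\star$ was played, and mean zero otherwise.

**Testing.** Let $\mathbb P_{a^\star}$ be the law of the training data together with the first $k$ steps of the test episode. Let $\mathbb P_0$ be the same law with $\Gamma=0$. Let $T_{a^\star}$ count the training episodes that play $a^\star$. Since $\Gamma\le1/2$, the chain rule gives
$$\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_{a^\star})=-\tfrac12\log(1-\Gamma^2)\,\mathbb E_0T_{a^\star}\le\Gamma^2\,\mathbb E_0T_{a^\star}.$$
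Average over $a^\star$ and apply Pinsker's and Jensen's inequalities. The test episode plays $a^\star$ with probability at most
$$A^{-k}+\sqrt{\frac{T\Gamma^2}{2A^k}}\le\frac34 .$$
Its expected reward is therefore at most $\frac12+\frac38\Gamma$. In the original experiment, the average suboptimality is at least $\Gamma/8-\eta^k/32=\eta^k/32$, and some instance attains at least this average. ∎
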